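# Implicit Multifunctions and 2-Uniform Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coderivative conditions on an inclusion $0\in F(x,p)$ make its solution multifunction pseudo-Lipschitz. We determine the Banach spaces $X$ in which this forces the solutions to contain almost affine branches of bounded slope. Suppose that $X$ has an equivalent norm with modulus of convexity of power type 2. Then every closed-valued pseudo-Lipschitz multifunction from $R^k$ to $X$ has a local selection which, at almost every point, is asymptotically affine with bounded slope along a sequence of scales. In every other Banach space we construct a Lipschitz multifunction of two parameters for which no selection has this property at any point. It does not even have uniformly Lipschitz selections on small square grids with arbitrarily many points. For infinite dimensional $L_q$ and $k\ge2$, the theorem therefore holds exactly when $1<q\le 2$.

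**Key Words.** Implicit function theorem, Aubin continuity, Lipschitz selections, affine approximation, Rademacher's theorem, uniform convexity, martingale cotype.

**AMS subject classification:** 49J53, 46B20, 46B80, 47J07.

## 1 Introduction

This paper concerns the solutions of the inclusion
$$0\in F(x,p),\tag{1}$$
where $x$ ranges over a Banach space $X$ and $p$ over $R^k$. Ledyaev and Zhu [12] gave infinitesimal conditions under which the implicit multifunction $G(p):=\{x:0\in F(x,p)\}$ is pseudo-Lipschitz. They also computed its coderivative, as a counterpart of the derivative formula in the classical implicit function theorem. The classical theorem, however, produces a function and a linear map that approximates it. We ask when the implicit multifunction must contain such a function.

The answer depends on the geometry of $X$. Call $X$ *2-convex* if it has an equivalent norm with modulus of convexity of power type 2. In such a space we find a Borel function $g$ with $g(p)\in G(p)$ such that, for almost every $p$ near the reference parameter,
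$$\liminf_{r\to0+}\ \inf_{\|A\|\le H}\ \sup_{|h|\le r}\frac{\|g(p+h)-g(p)-Ah\|}{r}=0.\tag{2}$$
Here $A$ is linear, and $H$ is a multiple of the pseudo-Lipschitz rank of $G$.

Our main result is that for $k\ge2$ this characterizes 2-convex spaces (Theorem 5.2). In every other space there is a Lipschitz multifunction none of whose selections satisfies (2), at any point and with any finite $H$. The obstruction is metric: the least Lipschitz constant of a selection on an $n\times n$ grid of side at most one tends to infinity with $n$, uniformly in the position and mesh of the grid.

For a single parameter, Lipschitz multifunctions with compact values in $R^n$ have Lipschitz selections [9], and Rademacher's theorem applies to these. For two parameters, even the multifunction $re^{i\theta}\mapsto\{\pm re^{i\theta/2}\}$ has no continuous selection near the origin. Daniilidis and Quincampoix [6] proved Rademacher theorems for certain convex-valued multifunctions in finite dimensions. David and Eriksson-Bique [8] found planes in the tangents of Euclidean sets that carry suitable measures with independent Alberti representations. Schioppa [17] showed that sets with independent Alberti representations can be purely 2-unrectifiable. We assume neither convex values nor the existence of a measure.

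The closest earlier result is due to Bates, Johnson, Lindenstrauss, Preiss and Schechtman [2]. They proved that single-valued Lipschitz maps from $R^k$ to $X$ can be uniformly approximated by affine maps on balls of definite size if and only if $X$ is superreflexive. Theorem 5.2 shows that the threshold for multifunctions is different. In particular, the spaces $L_q$ with $2<q<\infty$ fall on the other side of it.

By Pisier's theorem [16], 2-convexity is the same as martingale cotype 2. A different metric characterization, by an inequality for Markov chains, was obtained by Lee, Naor and Peres [13] and Mendel and Naor [15].

The exponent 2 arises as follows. A sideways displacement $h$, spread along a segment of length $T$, lengthens the segment by about $|h|^2/2T$. Suppose that solutions must move at nearly maximal speed along the segment. In a 2-convex space the extra length lets them deviate by only $O(|h|)$, whatever $T$ is. In any other space the deviation can be amplified by an arbitrarily large factor. The main work is to arrange this amplification at all scales at once, without knowing how the parameter will move next.

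Several ingredients are borrowed. The use of uniform convexity along a nearly extremal segment follows [2] and Matoušek [14]. The renorming step in Lemma 4.2 is a form of Pisier's argument [16]; see also [4]. Lemma 4.3 draws on stopping-time decompositions [7], on Jones' damping of large scales by small ones [10], and on control with a guide [11]. Giving each node of a tree its own coordinate is a device from [5].

Section 2 fixes notation and recalls the results we use. Section 3 treats 2-convex spaces. Section 4 builds the amplification mechanism, and Section 5 contains the counterexample and the characterization.

## 2 Notation and Preliminaries

Banach spaces are real, $|\cdot|$ is the Euclidean norm, $B(x,r)$ is a closed ball, and $B_X$ is the closed unit ball of $X$. The *slope* of an affine map is the norm of its linear part. An *$n$-grid* in $R^k$ is a set $p+h\{0,1,\dots,n\}^k$ with $0<nh\le1$.

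**Definition 2.1** A multifunction $G:R^k\to2^X$ is *Lipschitz with rank $L$* if its values are nonempty and
$$d(x,G(q))\le L|p-q|\quad\text{whenever }x\in G(p).\tag{3}$$
It is *pseudo-Lipschitz with rank $L$* around $(\bar p,\bar x)\in\operatorname{Graph}G$ if (3) holds for $p,q$ near $\bar p$ and $x$ near $\bar x$.

A norm has modulus of convexity at least $c\varepsilon^2$, for some $c>0$, if and only if there is $\kappa>0$ such that
$$\|x+y\|^2+\kappa\|x-y\|^2\le2\|x\|^2+2\|y\|^2\quad\text{for all }x,y;\tag{4}$$
see [1].

**Definition 2.2** A Banach space is *2-convex* if some equivalent norm satisfies (4) for some $\kappa>0$.

Such spaces are reflexive and have cotype 2. An infinite dimensional $L_q$ space or Schatten class $S_q$ is 2-convex exactly when $1<q\le2$ (see [1, 3]). If a closed subspace of finite codimension is 2-convex, then so is the whole space.

We write $D^*$ for the Fréchet coderivative. Thus $x^*\in D^*F(x;y)(y^*)$ means that $(x^*,-y^*)$ is a Fréchet normal to $\operatorname{Graph}F$ at $(x,y)$. The following is a special case of [12, Corollary 3.8 and Remark 3.9].

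**Theorem 2.3** (Implicit Multifunction Theorem) *Let $X$ and $Y$ have Fréchet-smooth Lipschitz bump functions. Let $F$ be a multifunction from an open subset of $X\times R^k$ to the closed subsets of $Y$, with $0\in F(\bar x,\bar p)$. Suppose that, for some $L,\sigma>0$,*

(i) *each $F(\cdot,p)$ is upper semicontinuous;*

(ii) *$F(x,p)\subset F(x,q)+L|p-q|B_Y$;*

(iii) *$\|x^*\|\ge\sigma\|y^*\|$ whenever $0\notin F(x,p)$ and $x^*\in D^*F(\cdot,p)(x;y)(y^*)$.*

*Then the implicit multifunction of* (1) *is pseudo-Lipschitz with rank $L/\sigma$ around $(\bar p,\bar x)$.*

We fix a free ultrafilter $\mathcal U$ on the positive integers and use Banach space ultraproducts [3]. Inequality (4) passes to ultraproducts. An affine map from $R^k$ into an ultraproduct is represented by a sequence of affine maps whose slopes converge along $\mathcal U$ to its slope.

We also use Dvoretzky's theorem [3]: every infinite dimensional Banach space contains, for each $N$, a subspace 2-isomorphic to the Euclidean space $R^N$. The last tool is Mazur's construction of basic sequences.

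**Lemma 2.4** *Let $\mathcal F_1,\mathcal F_2,\dots$ be families of finite dimensional subspaces of $X$. Suppose that every closed subspace of finite codimension contains a member of each family. Then there are $E_n\in\mathcal F_n$ such that $\|x_n\|\le4\|\sum_ix_i\|$ for all $n$ and all absolutely convergent series with $x_i\in E_i$.*

**Proof.** After choosing $E_1,\dots,E_n$, take finitely many unit functionals whose maximum is at least $\|x\|/2$ at each $x\in E_1+\dots+E_n$. Choose all later subspaces in their common kernel. Then $\|x_1+\dots+x_n\|\le2\|\sum_ix_i\|$ for every $n$. ■

## 3 Affine Approximation and an Implicit Function Theorem

We first find one ball on which a Lipschitz multifunction almost contains an affine map. Given $\kappa$, put $C:=\sqrt{2/\kappa}$, $K_0:=0$ and $K_k:=CK_{k-1}+2$.

**Lemma 3.1** *Let the norm of $X$ satisfy* (4)*, let $G:R^k\to2^X$ be Lipschitz with rank $L$, and let $\varepsilon>0$. Then there are a ball $B(p,r)$, $r>0$, and an affine map $a$ of slope at most $K_kL$ such that $d(a(q),G(q))\le\varepsilon r$ for all $q\in B(p,r)$.*

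**Proof.** We use induction on $k$, for all spaces satisfying (4) simultaneously. The case $k=0$ is trivial. If the least rank of $G$ is $0$, a constant map will do. Otherwise we normalize the least rank to be $1$.

A *copy* of $G$ is a multifunction $q\mapsto\lambda^{-1}(G(p_0+\lambda Oq)-x_0)$ with $\lambda>0$ and $O$ orthogonal. It suffices to prove the assertion for some copy. Write $R^k=R^{k-1}\oplus Re$, where $e$ is the last coordinate vector.

*1. A nearly extremal segment.* Since the rank $1$ is least, for any $D,\eta>0$ there is a copy $\tilde G$ with $0\in\tilde G(0)$ and $d(0,\tilde G(De))\ge D-\eta/2$. Every $x\in\tilde G(q)$ then satisfies $\|x\|\ge D-\eta/2-|De-q|$. Taking $D$ large, we obtain
$$\|x\|\ge\langle q,e\rangle-\eta\qquad(x\in\tilde G(q))\tag{5}$$
for all $q$ in any prescribed bounded set.

*2. Sideways moves.* Fix $n\ge1$ and put $T_i:=nN^{n+1-i}$ for $0\le i\le n$, where $N$ is large. Consider the successive steps $T_ie+h_i$, $0\le i\le n+1$. Here $h_0=h_{n+1}=0$, the vectors $h_1,\dots,h_n\in R^{k-1}$ have norm at most $n$, and $T_{n+1}\in[0,n]$ is arbitrary.

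Let $G_n$ be a copy with $0\in G_n(0)$ that satisfies (5) at all partial sums of such steps. Choose $z_i\in X$, depending only on the steps with indices at most $i$, so that
$$z_0+\dots+z_i\in G_n\Big(\sum_{j\le i}(T_je+h_j)\Big),\qquad\|z_i\|\le|T_ie+h_i|+\eta.$$
Put $\xi_n:=z_0/T_0$ and $b_i:=\sum_{1\le j<i}n^2/T_j$. For $1\le i\le n+1$, (5) gives
$$\|z_i+T_i\xi_n\|\ge\Big\|\sum_{j\le i}z_j\Big\|-\sum_{1\le j<i}\|z_j\|-(T_0-T_i)\|\xi_n\|\ge2T_i-b_i-(n+2)\eta.$$
It follows from (4) that
$$\kappa\|z_i-T_i\xi_n\|^2\le2|h_i|^2+4T_ib_i+o(1),$$
where $o(1)\to0$ uniformly as $\eta\to0$ with $n$ and $N$ fixed. We have $T_ib_i\le n^3/N$. Choosing first $N$ large and then $\eta$ small, we get $\|\xi_n\|\le3/2$ and
$$\|z_i-T_i\xi_n\|\le C|h_i|+n^{-2}.\tag{6}$$

*3. Induction.* For a finite word $w=(h_1,\dots,h_m)$ over $R^{k-1}$, let
$$\Sigma w:=\sum_{i=1}^mh_i,\qquad y_n(w):=\sum_{i=1}^m(z_i-T_i\xi_n).$$
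The vector $y_n(w)$ is defined for all large $n$, and by (6) it is bounded in $n$. Put $T:=T_0+\dots+T_n$. Completing $w$ with zeros and using (6), we find
$$d\big(y_n(w)+s\xi_n,\ G_n(\Sigma w+se)\big)\le2/n\qquad(T\le s\le T+n).\tag{7}$$

Let $y(w)$ be the class of $(y_n(w))$ in the ultrapower of $X$. By (6), appending a letter $h$ changes $y(w)$ by at most $C|h|$. Hence $G'(q):=\{y(w):\Sigma w=q\}$ is Lipschitz on $R^{k-1}$ with rank $C$. The induction hypothesis gives a ball $B(q_0,r)\subset R^{k-1}$ and an affine map $a'=(a_n)$, of slope at most $CK_{k-1}$, with $d(a'(q),G'(q))\le\varepsilon r$ on that ball.

Take a finite $\varepsilon r$-net of the ball. For each $q$ in the net choose a word $w_q$ with $\Sigma w_q=q$ and $\|a'(q)-y(w_q)\|<2\varepsilon r$. There are arbitrarily large $n$ for which $a_n$ has slope at most $CK_{k-1}+1/2$ and $\|a_n(q)-y_n(w_q)\|<2\varepsilon r$ on the net. Fix one with $n\ge2r$ and $2/n\le\varepsilon r$.

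The map $a(q+se):=a_n(q)+s\xi_n$ has slope at most $K_k$. By (7) and (3), it is within $(K_k+4)\varepsilon r$ of $G_n$ on $B(q_0,r)\times[T,T+2r]$. This set contains a ball of radius $r$, and $\varepsilon$ was arbitrary. ■

The lemma improves to a local and uniform statement.

**Theorem 3.2** (Affine Approximation) *Put $K:=K_k+1$. For each $\varepsilon>0$ there is $c=c(\varepsilon,k,\kappa)\in(0,1)$ with the following property. Let the norm of $X$ satisfy* (4)*, let $G:R^k\to2^X$, let $x_0\in G(p_0)$ and let $L,R>0$. Suppose that* (3) *holds for $p,q\in B(p_0,R)$ and $x\in B(x_0,LR)$. Then there are a ball $B(p,r)\subset B(p_0,R)$ with $r\ge cR$ and an affine map $a$ such that*

(a) *$a$ has slope at most $KL$, and $\|a(p)-x_0\|\le LR$;*

(b) *$d(a(q),G(q))\le\varepsilon Lr$ for all $q\in B(p,r)$.*

**Proof.** Otherwise there are counterexamples $G_n:R^k\to2^{X_n}$ for $c=n^{-2}$. Normalize them so that $p_0=0$, $x_0=0$, $L=1$ and $R=n$. In the ultraproduct of the $X_n$, let $G(q)$ consist of the classes of bounded sequences with $x_n\in G_n(q)$ for $\mathcal U$-almost all $n$. Then $G$ is Lipschitz on $R^k$ with rank $1$.

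Apply Lemma 3.1 with $\varepsilon':=\varepsilon/(K+3)$ to obtain $B(p,r)$ and $a=(a_n)$. Fix a finite $\varepsilon'r$-net of the ball. For $\mathcal U$-almost all $n$, the map $a_n$ satisfies (a), the ball lies in $B(0,n)$, we have $r\ge1/n$, and $d(a_n(q),G_n(q))<2\varepsilon'r$ on the net. The points of $G_n(q)$ witnessing the last inequality are bounded in $n$, so (3) applies to them for large $n$. This gives (b) for $G_n$, a contradiction. ■

Applying the theorem at all locations and at infinitely many scales produces a single function.

**Theorem 3.3** *Let $X$ be 2-convex. There is a constant $K$, depending only on $X$ and $k$, with the following property. If $G:R^k\to2^X$ has closed values and is pseudo-Lipschitz with rank $L>0$ around $(\bar p,\bar x)$, then $G$ has a Borel selection $g$ on a neighborhood of $\bar p$ that satisfies* (2) *with $H=KL$ almost everywhere. The values of $g$ can be confined to any given neighborhood of $\bar x$.*

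**Proof.** After renorming and scaling we may assume (4) and $L=1$. Take $K$ from Theorem 3.2 and put $M:=K+3+\sqrt k$. Let $V$ be a half-open cube centered at $\bar p$. Choose its side $s_0$ so small that (3) holds for $p,q\in V$ and $x\in B(\bar x,(2M+1)s_0)$.

Let $(\varepsilon_m)_{m\ge0}$ be a sequence in $\{1/2,1/3,\dots\}$ that takes each value infinitely often, and put $c_m:=c(\varepsilon_m,k,\kappa)$. Choose nested partitions $\mathcal Q_m$ of $V$ into half-open cubes of side $s_m$, with $\sqrt k\,s_{m+1}\le\varepsilon_mc_ms_m/4$. Denote the center of a cube $Q$ by $p_Q$.

We choose points $x_Q\in G(p_Q)$ recursively, starting with $x_V=\bar x$. For $Q\in\mathcal Q_m$, apply Theorem 3.2 at $(p_Q,x_Q)$ with $R=s_m/4$ and $\varepsilon=\varepsilon_m$. It yields a ball $B(z_Q,r_Q)\subset Q$ and an affine map $a_Q$. For each $Q'\in\mathcal Q_{m+1}$ contained in $Q$, choose $x_{Q'}$ so that
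$$\|x_{Q'}-a_Q(p_{Q'})\|\le2\varepsilon_mr_Q\quad\text{if }p_{Q'}\in B(z_Q,r_Q),$$
and $\|x_{Q'}-x_Q\|\le\sqrt k\,s_m$ otherwise. In both cases $\|x_{Q'}-x_Q\|\le Ms_m$. All the points therefore remain in $B(\bar x,2Ms_0)$, and the recursion can continue.

Let $g_m$ equal $x_Q$ on each $Q\in\mathcal Q_m$. These functions converge to a Borel function $g$, with $\|g-g_m\|\le2Ms_m$. Since $d(g_m(p),G(p))\le\sqrt k\,s_m$, the limit is a selection.

Let $Q\in\mathcal Q_m$. The cubes of $\mathcal Q_{m+1}$ have diameter at most $\varepsilon_mr_Q$. Consequently
$$\|g(q)-a_Q(q)\|\le(2M+2+K)\varepsilon_mr_Q\le3M\varepsilon_mr_Q\qquad(q\in B(z_Q,r_Q/2)).$$
For $p\in B(z_Q,r_Q/4)$, $r=r_Q/4$ and $A$ the linear part of $a_Q$, the supremum in (2) is thus at most $24M\varepsilon_m$.

Fix a value $\varepsilon$ of the sequence and an index $m_0$. Consider the points that lie in none of the balls $B(z_Q,r_Q/4)$ with $m\ge m_0$ and $\varepsilon_m=\varepsilon$. They miss a fixed proportion of every cube in infinitely many of the partitions. By Lebesgue's density theorem they form a null set. Outside a countable union of such sets, (2) holds. ■

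**Corollary 3.4** (Implicit Function Theorem) *In Theorem 2.3, let $X$ be 2-convex, and put $H:=KL/\sigma$. Then there is a Borel function $g$, defined near $\bar p$, such that*

(a) *$0\in F(g(p),p)$ for all $p$;*

(b) *$g$ satisfies* (2) *for almost every $p$;*

(c) *for each such $p$ there is a linear map $A$, $\|A\|\le H$, with*
$$A^*x^*+p^*=0\quad\text{whenever }(x^*,p^*)\in D^*F(g(p),p;0)(y^*).$$

**Proof.** The intersection of $G(p)$ with a small closed ball about $\bar x$ is closed, by (i) of Theorem 2.3. Theorems 2.3 and 3.3 give (a) and (b).

Let $r_n$ and $A_n$ realize (2). By reflexivity we may assume that $A_nh\to Ah$ weakly for every $h$. For $|h|\le1$, the point $(g(p+r_nh),p+r_nh,0)$ lies in $\operatorname{Graph}F$, at distance $O(r_n)$ from $(g(p),p,0)$. The definition of a Fréchet normal gives $\langle x^*,Ah\rangle+\langle p^*,h\rangle\le0$. Now replace $h$ by $-h$. ■

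For smooth single-valued $F$, conclusion (c) is the classical formula $F'_xA+F'_p=0$.

## 4 Splitting Systems and a Recording Lemma

### 4.1 Splitting systems

We first express the failure of 2-convexity in a form that can be iterated indefinitely.

**Definition 4.1** Let $0<\gamma\le1/4$ and let $E$ be a finite dimensional normed space. A *$\gamma$-splitting system* is a nonempty set $\mathcal S\subset B_E$ with the following data attached to each $u\in\mathcal S$: vectors $u^\pm\in\mathcal S$, numbers $\alpha^\pm\ge1/4$ and $\eta>0$, and a functional $f\in E^*$, such that
$$u=\alpha^+u^++\alpha^-u^-,\qquad\alpha^++\alpha^-=1+\frac{\eta^2}{128},\qquad f(u^\pm)=\pm2\eta,\qquad\|f\|\le\gamma.$$
We also require $\eta_0:=\inf_{u\in\mathcal S}\eta>0$.

It follows that $\eta\le1/8$ and $\alpha^\pm\le7/8$.

**Lemma 4.2** *Suppose that $X$ is not 2-convex, and let $0<\gamma\le1/4$. Then $X$ has a finite dimensional subspace $E_0$ such that $E_0\times R^2$, with the norm $\max\{\|x\|,|z|\}$, has a $\gamma$-splitting system.*

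**Proof.** *1. Trees of large weight.* Consider finite rooted trees in which each node $\omega$ is either a leaf or has two successors $\omega\pm$. The nodes carry points $x_\omega\in B_X$ with $x_{\omega\pm}=x_\omega\pm d_\omega$ and $d_\omega\ne0$. Define weights by $\Lambda_\omega:=0$ at leaves and
$$\Lambda_\omega:=\|d_\omega\|^2+\tfrac12(\Lambda_{\omega+}+\Lambda_{\omega-})$$
at other nodes. We claim that the weights of such trees are unbounded.

Suppose not. For $x\in B_X$ let $-\psi(x)$ be the supremum of the weights of roots carrying $x$. The function $\psi$ is even and bounded. Joining two trees shows that
$$\psi(x)+\|d\|^2\le\tfrac12(\psi(x+d)+\psi(x-d))\qquad(x\pm d\in B_X).$$
Being bounded and midpoint convex, $\psi$ is convex and Lipschitz on $\frac12B_X$. Also $\psi(x)\ge\psi(0)+\|x\|^2$. Hence $D:=\{\psi\le\psi(0)+1/16\}$ lies in $\frac14B_X$ and is the unit ball of an equivalent norm.

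For $x,y\in D$, the displayed inequality and the Lipschitz property show that $D$ contains $B(\frac{x+y}2,c\|x-y\|^2)$, with $c>0$ fixed. The new norm therefore has modulus of convexity of power type 2, a contradiction.

*2. The system.* Take a tree with a large weight. Passing to a subtree, assume that its largest weight $\Lambda$ is attained at the root $o$. Let $E_0$ be the span of its points, and put $\Phi_\omega:=2-\Lambda_\omega/\Lambda\in[1,2]$. Then $\Phi_o=1$, $\Phi_\omega=2$ at leaves, and
$$\tfrac12(\Phi_{\omega+}+\Phi_{\omega-})=\Phi_\omega+\|d_\omega\|^2/\Lambda.$$

Let $\mathcal S$ consist of all vectors
$$u=\frac{(y+x_\omega,\ z)}{4\Phi_\omega},$$
where $\omega$ is not a leaf, $y\in3B_{E_0}$, and $|z|$ equals $1$ if $\omega=o$ and $2$ otherwise. Fix one representation of each $u$. Put $z^\pm:=z\pm\sqrt3z^\perp$ if $\omega=o$, where $z^\perp$ is $z$ rotated through a right angle, and put $z^\pm:=z$ otherwise. Define
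$$u^\pm:=\frac{(y+x_{\omega\pm},\ z^\pm)}{4\Phi_{\omega\pm}},\qquad\alpha^\pm:=\frac{\Phi_{\omega\pm}}{2\Phi_\omega},\qquad\eta^2:=\frac{128\|d_\omega\|^2}{\Lambda\Phi_\omega}.$$

If $\omega\pm$ is not a leaf, then clearly $u^\pm\in\mathcal S$. If it is a leaf, then $u^\pm=(y'+x_o,z^\pm/2)/4$ with $y'=(y+x_{\omega\pm})/2-x_o\in3B_{E_0}$, so again $u^\pm\in\mathcal S$. The conditions on $\alpha^\pm$ hold, and $\eta$ takes finitely many positive values.

Finally, let $d^*$ be a unit functional with $d^*(d_\omega)=\|d_\omega\|$. Set $f(x',z'):=c\,d^*(x')+c'\langle z',z\rangle/|z|^2$, where
$$c:=\frac{4\eta(\Phi_{\omega+}+\Phi_{\omega-})}{\|d_\omega\|},\qquad c':=4\eta(\Phi_{\omega+}-\Phi_{\omega-})-c\,d^*(y+x_\omega).$$
Then $f(u^\pm)=\pm2\eta$. Since $\eta\le12\|d_\omega\|/\sqrt\Lambda$, we have $\|f\|\le|c|+|c'|\le1100/\sqrt\Lambda$. This is at most $\gamma$ when $\Lambda$ is large. ■

### 4.2 The recording lemma

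The next lemma is the main step. It describes a Lipschitz response $x(t)$ to a scalar input $p(t)$, together with a counter $s_j$ for each scale $8^{-j}$. While that counter hardly advances, the deviation of $p$ from uniform motion can be read from $x$ by a functional of small norm. In this sense $x$ amplifies the deviation.

**Lemma 4.3** (Recording Lemma) *Suppose that $E$ has a $\gamma$-splitting system. Then there are a constant $M$ and a rule that assigns to every 1-Lipschitz function $p:[0,\infty)\to R$ functions*
$$x(t)\in E,\qquad s_j(t)\ge0,\qquad v_j(t)\in[-1,1],\qquad f_j(t)\in\gamma B_{E^*}\qquad(j=0,1,\dots)$$
*with $x(0)=0$, $s_j(0)=0$, and the following properties for $t_0\le t$:*

(a) *all values at time $t$ depend only on the restriction of $p$ to $[0,t]$;*

(b) *$x$ is 64-Lipschitz, each $s_j$ is nondecreasing, and $\sum_j(s_j(t)-s_j(t_0))\le M(t-t_0)$;*

(c) *if $s_j(t)-s_j(t_0)<8^{-j}$, then*
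$$\big|p(t)-p(t_0)-v_j(t_0)(t-t_0)-\langle f_j(t_0),x(t)-x(t_0)\rangle\big|\le700\cdot8^{-j}.$$

**Proof.** We begin in discrete time, with an input satisfying $|p(t+1)-p(t)|\le1$ for $t=0,1,\dots$. *Step $t$* is the passage from time $t$ to time $t+1$.

*1. Tasks.* A *task* has data $(u,\ell,v)\in\mathcal S\times[2,\infty)\times[-1,1]$. Its purpose is to add $\ell u$ to $x$. We call $\ell$ its *size*; the number $v$ is its estimate of the velocity of $p$.

A task of size $\ell<64$ adds $\ell u$ in one step. A task of size $\ell\ge64$ runs the following subtasks one after another, using the data $u^\pm,\alpha^\pm,\eta,f$ attached to $u$.

(i) The *opening* subtask is $(u^+,\ell/8,v)$. Let $t_1$ be the time at which it ends. For all $t$ put
$$e(t):=p(t)-p(t_1)-v(t-t_1)-f(x(t)-x(t_1)).$$

(ii) The $i$th *tracking* subtask is $(u^{\theta_i},\ell_i,v_i)$, and it runs from $t_i$ to $t_{i+1}$. Here $\theta_i$ is the sign of $e(t_i)$, with $+$ for zero, and $\ell_i:=\max\{2,|e(t_i)|/5\}$. The number $v_i$ is the point of $[-1,1]$ nearest to $v+\theta_i\eta$. Tracking stops as soon as $\ell_1+\dots+\ell_i\ge\ell/32$.

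(iii) The two *closing* subtasks are $(u^+,\ell^+,v)$ and then $(u^-,\ell^-,v)$. Their sizes are chosen so that the subtasks with vector $u^\pm$ have total size $\alpha^\pm\ell$.

For a set $I$ of steps write $\mathcal E(I,v):=\sum_{t\in I}(p(t+1)-p(t)-v)^2$. We claim that each task is well defined, adds exactly $\ell u$ to $x$, and occupies a finite set $I$ of steps with
$$\#I\le\ell+\tfrac18\mathcal E(I,v).\tag{8}$$
Since $\mathcal E(I,v)\le4\,\#I$, this implies $\#I\le2\ell$.

*2. Proof of the claim.* We use induction on $\lfloor\ell\rfloor$. The case $\ell<64$ is clear. Let $\ell\ge64$, let $I_i$ be the set of steps of the $i$th tracking subtask, and put $e_i:=e(t_i)$. Whenever the induction hypothesis applies to this subtask,
$$|e_{i+1}-e_i|\le2\,\#I_i+2\eta\ell_i\le5\ell_i.\tag{9}$$
Starting from $e_1=0$, we obtain successively $|e_i|\le5\sum_{i'<i}\ell_{i'}$ and $\ell_i\le\ell/32$. Thus the hypothesis applies to every tracking subtask, and
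$$\ell/32\le\sum_i\ell_i\le\ell/16,\qquad\ell^+\ge\ell/16,\qquad\ell^-\ge\ell/8.$$
All subtasks have sizes in $[2,7\ell/8]$. Together they add $\alpha^+\ell u^++\alpha^-\ell u^-=\ell u$.

To prove (8) we show that
$$\#I_i\le\Big(1-\frac{\eta^2}4\Big)\ell_i+\frac18\mathcal E(I_i,v)-\frac\eta4(|e_{i+1}|-|e_i|).\tag{10}$$
If $\ell_i=2$, then $\#I_i=1$, and (10) follows from (9) and $\eta\le1/8$.

Otherwise $|e_i|=5\ell_i$, so (9) gives $\theta_i(e_{i+1}-e_i)=|e_{i+1}|-|e_i|$. Moreover,
$$\sum_{t\in I_i}(p(t+1)-p(t)-v)=e_{i+1}-e_i+2\eta\theta_i\ell_i.$$
Projecting the velocity estimate onto $[-1,1]$ does not increase $\mathcal E$. Hence
$$\mathcal E(I_i,v_i)\le\mathcal E(I_i,v)-2\eta(|e_{i+1}|-|e_i|)-4\eta^2\ell_i+\eta^2\#I_i.$$
Now (8) for the subtask and $\#I_i\le2\ell_i$ give (10).

Add the inequalities (10) to the inequalities (8) for the other three subtasks. The terms containing $|e_i|$ telescope to a nonpositive number. We get
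$$\#I\le\Big(1+\frac{\eta^2}{128}\Big)\ell-\frac{\eta^2}4\cdot\frac\ell{32}+\frac18\mathcal E(I,v),$$
which is (8).

*3. Counters.* Fix $n\ge1$ and $u_0\in\mathcal S$. Start at $x(0)=0$ and run the task $(u_0,8^n,0)$ repeatedly. The tasks running during step $t$ form a nested chain, determined by $p(0),\dots,p(t)$. Each step changes $x$ by less than $64$.

During each step, give the innermost running task a credit equal to its size. Give every other running task the credit of its running subtask, divided by its own factor $\alpha^++\alpha^-$. By induction, the total credit received by a task equals its size. The credits given in one step add up to at most
$$M:=64\sum_{i\ge0}(1+\eta_0^2/128)^{-i}.$$
For $r\in\{8,8^2,\dots,8^n\}$, let $s^{(r)}(t)$ be the total credit given before time $t$ to tasks with sizes in $[r,8r)$.

*4. Intervals on which a counter hardly advances.* Fix $r$ and an integer $t_0$. Call a task running during step $t_0$ *eligible* if its size is at least $16r$ and its current subtask is not a closing one. Let $(v,f)$ be the velocity estimate and functional of the innermost eligible task, or $(0,0)$ if there is none. This pair is determined by the input up to time $t_0$. We show that $s^{(r)}(t)-s^{(r)}(t_0)<r$ implies
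$$|p(t)-p(t_0)-v(t-t_0)-f(x(t)-x(t_0))|\le700r.\tag{11}$$

The expression inside the absolute value changes by at most $2+64\gamma\le18$ per step. So we may assume $t-t_0>32r$. Put $t':=t_0+16r$ and $t'':=t-16r$.

Call a task *large* if its size is at least $r$. Passing repeatedly to opening subtasks shows that a large task starts at the same time as some task with size in $[r,8r)$. Passing to last closing subtasks shows that it also ends at the same time as such a task. A task with size in $[r,8r)$ lasts fewer than $16r$ steps and adds at least $r$ to $s^{(r)}$. Therefore
$$\text{no large task starts in }[t_0,t'']\text{ or ends in }[t',t].\tag{12}$$

Let $J$ be the innermost large task running during step $t'$. By (12) it starts before $t_0$ and ends after $t$. Its size therefore exceeds $16r$, so its opening and closing subtasks are large. Its subtask at step $t'$ is not large, and by (12) neither is its subtask at step $t''$. Both are thus tracking subtasks of size less than $r$.

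At the start of either subtask, the function $e$ belonging to $J$ satisfies $|e|<5r$. Each lasts fewer than $2r$ steps, so $|e(t')|,|e(t'')|\le41r$. Hence
$$|e(t)-e(t_0)|\le82r+18\cdot32r<700r.$$

It remains to see that $J$ is the innermost eligible task. It is eligible, since it is tracking at the later step $t'$. An eligible task strictly inside $J$ would be large, and so would end by time $t'$. Its closing subtasks would be large and would start in $[t_0,t']$, contrary to (12). This proves (11).

*5. Continuous time.* Given a 1-Lipschitz function $p$, apply the construction for each $n$ to the input $i\mapsto8^np(8^{-n}i)$. For $n>j$ take $r=8^{n-j}$. Evaluate $8^{-n}x$, $8^{-n}s^{(r)}$ and the pair $(v,f)$ of part 4 at time $\lfloor8^nt\rfloor$. Define $x(t)$, $s_j(t)$ and $(v_j(t),f_j(t))$ as the limits along $\mathcal U$, which exist because $E$ is finite dimensional.

Properties (a) and (b) pass to the limit. The strict inequality assumed in (c) holds for $\mathcal U$-almost all $n$, so (c) follows from (11). ■

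## 5 The Counterexample and a Characterization of 2-Convex Spaces

We apply the recording lemma to both coordinates of a path in the plane. Additional coordinates will force a Lipschitz selection to use paths with a common past.

**Theorem 5.1** *Suppose that $X$ is not 2-convex. Then there is a Lipschitz multifunction $G:R^2\to2^X$ with closed graph and the following property. For every $K>0$ there is $n$ such that $G$ has no $K$-Lipschitz selection on any $n$-grid.*

**Proof.** *1. Coordinates in $X$.* The space $X$ is infinite dimensional, and none of its closed subspaces of finite codimension is 2-convex. Using Lemma 4.2 and Dvoretzky's theorem, apply Lemma 2.4 to obtain a sequence of subspaces that includes the following:

- subspaces $E_{m,i}$, for $m\ge1$ and $i=1,2$, such that $E_{m,i}\times R^2$ has a $4^{-m}$-splitting system;
- infinitely many subspaces 2-isomorphic to each Euclidean space $R^N$.

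Let $Z$ be the $\ell_1$-sum of the $E_{m,i}$ and of any countable family of finite dimensional Euclidean spaces. There is then a linear map $\Theta:Z\to X$ of norm at most $1$ such that
$$\text{each coordinate of }y\in Z\text{ has norm at most }8\|\Theta y\|.\tag{13}$$

*2. Paths and labels.* Let $\mathcal W$ be the countable set of polygonal paths $w:[0,T_w]\to R^2$ that start at $0$, have rational vertices and are parametrized by arc length. Apply the rule of Lemma 4.3 in $E_{m,i}\times R^2$ to the $i$th component of $w$, continued as a constant after $T_w$. Denote the results by $x^{m,i},s_j^{m,i},v_j^{m,i},f_j^{m,i}$.

Put $s_j^m:=s_j^{m,1}+s_j^{m,2}$. Let $M_m\ge1$ be an integer that bounds the sum of the two constants $M$, and set
$$\mu_m:=2^{-m}/M_m,\qquad L_m:=4^mM_m,\qquad N_m:=(10^7L_m)^2,\qquad\rho_j:=8^{-j}/2.$$

Suppose that $l\ge-1$ is an integer with $s_j^m(T_w)\ge l\rho_j$. Let $\tau$ be the first time at which $s_j^m\ge l\rho_j$. We say that $w$ *carries the label* $\lambda=(m,j,l,w|_{[0,\tau]})$, and put
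$$c_\lambda(w):=\max\{0,\ \rho_j-|s_j^m(T_w)-(l+1)\rho_j|\}.$$
For a label that $w$ does not carry, put $c_\lambda(w):=0$. There are countably many labels. If $c_\lambda(w)>0$, then $w$ extends the path in $\lambda$, and
$$s_j^m(T_w)-s_j^m(\tau)<8^{-j}.\tag{14}$$

*3. The multifunction.* Let $y(w)\in Z$ have the following coordinates, which also specify the Euclidean summands of $Z$:

(i) the two components of $2^{-m}x^{m,i}(T_w)\in E_{m,i}\times R^2$;

(ii) the vector $\mu_m(s_j^m(T_w))_{j\in\mathcal B}\in R^{N_m}$, for each $m$ and each block $\mathcal B=\{bN_m,\dots,(b+1)N_m-1\}$, $b\ge0$;

(iii) the number $\mu_mc_\lambda(w)$, for each label $\lambda$ with first entry $m$.

For the trivial path these coordinates are summable. When a path is extended, it keeps its labels by Lemma 4.3(a), and each new label enters with coefficient zero. For fixed $m$ and $j$, the sum of the absolute changes of the $c_\lambda$ is thus at most twice the increase of $s_j^m$. By Lemma 4.3(b), if $w'$ extends $w$ then
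$$\|y(w')-y(w)\|\le\sum_m2^{-m}(4\cdot64+1+2)(T_{w'}-T_w)=259(T_{w'}-T_w).$$

Define $\operatorname{Graph}G$ to be the closure of $\{(w(T_w),\Theta y(w)):w\in\mathcal W\}$. Given $w$ and $q\in R^2$, we can extend $w$ through a sequence of rational points converging to $q$, with added length arbitrarily close to $|q-w(T_w)|$. The corresponding points of $X$ converge. Hence $G$ is Lipschitz with rank $259$.

*4. A counter that is almost constant.* Given $K$, fix $m$ with $8(K+1)\le2^m/10$. Suppose that $g$ is a $K$-Lipschitz selection on an $n$-grid $\Gamma=p+h\{0,\dots,n\}^2$. For $q\in\Gamma$ choose $w_q\in\mathcal W$ whose endpoint is within $h$ of $q$ and for which $\|\Theta y(w_q)-g(q)\|\le h/2$.

By (13), each coordinate of $y(w_q)$ is Lipschitz in $q$ with constant $2^m/10$. Write $s_j(q)$ for the final value of $s_j^m$ along $w_q$. Then the vectors $(s_j(q))_{j\in\mathcal B}$ and the numbers $c_\lambda(w_q)$ belonging to this $m$ are $L_m$-Lipschitz in $q$.

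Recall that $nh\le1$. If $n$ is large enough, depending only on $m$, there is a whole block $\mathcal B$ of indices $j\ge0$ satisfying
$$16L_mh\le8^{-j}\le nh/(4\cdot10^4).$$
For $j\in\mathcal B$ choose a multiple $R_j$ of $h$ between $10^4\cdot8^{-j}$ and $2\cdot10^4\cdot8^{-j}$.

Let $e_1,e_2$ be the coordinate vectors, and put $\Gamma_0:=p+h\{0,\dots,\lfloor n/2\rfloor\}^2$. For $q\in\Gamma_0$, let $V_j(q)$ be the total variation of $s_j$ along the two grid segments from $q$ to $q+R_je_1$ and from $q$ to $q+R_je_2$.

The grid has $2n(n+1)$ edges, and each occurs in $V_j(q)$ for at most $R_j/h$ points $q$. Along one edge, the absolute changes of the $s_j$ with $j\in\mathcal B$ add up to at most $\sqrt{N_m}L_mh$. Therefore
$$\sum_{j\in\mathcal B}\sum_{q\in\Gamma_0}\frac{V_j(q)}{R_j}\le2n(n+1)\sqrt{N_m}\,L_m.$$
Since $\#\Gamma_0\ge(n+1)^2/4$, we can fix $j$ and $q$ with
$$V_j(q)\le8L_mR_j/\sqrt{N_m}\le\rho_j/4.$$

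*5. A common past.* The path $w_q$ carries a label $\lambda=(m,j,l,\bar w)$ with $c_\lambda(w_q)\ge\rho_j/2$. Along the two segments $s_j$ varies by at most $\rho_j/4$. At each of their grid points, $c_\lambda$ is therefore either $0$ or at least $\rho_j/4$. It changes by at most $L_mh\le\rho_j/8$ between neighbors, so it stays positive.

Thus the paths belonging to $q$, $q+R_je_1$ and $q+R_je_2$ all extend $\bar w$ and satisfy (14). Apply Lemma 4.3(c) to each of them, with $t_0$ the final time of $\bar w$. By Lemma 4.3(a), they share the numbers $v^i:=v_j^{m,i}(t_0)$ and the functionals $f_j^{m,i}(t_0)$, which have norm at most $4^{-m}$.

For $a=1,2$, subtract the estimate at $q$ from the estimate at $q+R_je_a$. The final values of $x^{m,i}$ differ by at most $4^mR_j/10$. If $\tau_a$ denotes the difference of the lengths of the two paths, we obtain
$$|R_j\delta_{ai}-\tau_av^i|\le R_j/10+1400\cdot8^{-j}+2h\le R_j/4\qquad(a,i=1,2),$$
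where $\delta_{ai}$ is the Kronecker symbol. For $a=1$ this gives $v^1\ne0$ and $|v^2|\le|v^1|/3$. For $a=2$ it gives $|v^1|\le|v^2|/3$. These statements contradict each other. ■

Combining the two directions gives the characterization.

**Theorem 5.2** *Let $X$ be a Banach space and let $k\ge2$. The following are equivalent.*

(a) *$X$ is 2-convex.*

(b) *There is $K$ such that for each $\varepsilon>0$ there is $c>0$ with the following property. If $G:R^k\to2^X$ is Lipschitz with rank $1$, then every ball of radius $R$ contains a ball of radius $r\ge cR$ on which $d(a(q),G(q))\le\varepsilon r$ for some affine map $a$ of slope at most $K$.*

(c) *Every closed-valued $G:R^k\to2^X$ that is pseudo-Lipschitz around a point $(\bar p,\bar x)$ has a selection near $\bar p$ which satisfies* (2) *almost everywhere, for some finite $H$.*

(d) *For every closed-valued Lipschitz $G:R^k\to2^X$ there is $K$ such that, for every $n$, $G$ has a $K$-Lipschitz selection on some $n$-grid.*

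**Proof.** Theorems 3.2 and 3.3 show that (a) implies (b) and (c).

Each of (b) and (c) implies (d). Indeed, given $G$, either condition supplies a number $H$ with the following property. For every $n$ there are a ball of some radius $r\le1$ and an affine map $a$ of slope at most $H$ with $d(a(q),G(q))<r/(2kn)$ on the ball. This ball contains an $n$-grid of mesh $h=r/(kn)$. Choosing $g(q)\in G(q)$ within $h/2$ of $a(q)$ gives an $(H+1)$-Lipschitz selection on the grid.

Finally, if (a) fails, compose the multifunction of Theorem 5.1 with the projection of $R^k$ onto its first two coordinates. The result violates (d). ■

**Remark 5.3** The passage from (c) to (d) uses (2) at one point only. Hence no selection of the multifunction in Theorem 5.1 satisfies (2) at any point, for any finite $H$. Nor is any selection Gateaux differentiable at any point, since small grids with a vertex there would contradict the theorem. There is also no Lipschitz selection on a measurable set of positive measure, because such a set contains an $n$-grid for every $n$.

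**Remark 5.4** The example lies within the scope of [12]. Take $X=\ell_q$ with $2<q<\infty$, and put $\varphi(x,p):=d(x,G(p))$. This function is Lipschitz, and its Fréchet subgradients in $x$ have norm one wherever $\varphi>0$. So the inequality $\varphi(x,p)\le0$ satisfies the hypotheses of [12, Theorem 3.1] with $\sigma=1$. Its implicit multifunction contains no function satisfying (2) at any point, although every single-valued Lipschitz map from $R^2$ to $\ell_q$ is differentiable almost everywhere.

**Remark 5.5** Property (2) is weaker than differentiability: it concerns a sequence of radii, and the linear map may change with the radius. Also, Theorem 5.1 does not provide compact values. We do not know whether the characterization remains true when it is restricted to compact-valued multifunctions.
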